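# The Price of Not Knowing the Missing Positions in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey data often reach an analyst after the unanswered items have been filled in, with no record of which items these were. In this work, we determine how much that record is worth. We consider a linear regression model in which each of $M$ independent regressor entries is replaced by noise with probability $p$, and we compare the Cramér–Rao bounds for known and unknown positions. We find the exact exponential growth rate of their worst-case ratio, jointly in $M$ and in the signal-to-noise ratio (SNR), for smooth regressor densities and every replacement law. The rate is given by a formula in Rényi divergences. It is positive exactly when the Kullback–Leibler divergence of the true entry law from the recorded one is below $\frac12\log\frac1{1-p}$. Up to lower-order factors, the ratio never exceeds $\min\{(1-p)^{-M/3},\mathrm{SNR}^{1/4}\}$, and it reaches this value when the replacements follow the regressor law. We illustrate the result by showing that disclosing a fraction $1/(1+\sqrt{1-p})$ of the positions always removes the exponential loss, and that a network inherits the exponent of its best agent.

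## I. Introduction

In clinical studies and household surveys, the party that fills in missing answers is often not the party that analyzes the data [2]. The positions of the imputed entries may be withheld or lost. They may also never have been known, as when a participant reports an invented value.

Gholami, Jansson, Ström, and Sayed [1] model this situation by replacing regressor entries with noise at unknown positions. They develop a de-regularized diffusion strategy that makes no attempt to locate these entries. They compare it with procedures that first detect the positions from the regressors, and they remark that joint detection and estimation might perform better. This raises a question that is independent of any algorithm: how far can the best procedure fall behind one that is told the positions?

The missing information principle [3] expresses such a loss as a conditional variance, but does not say how large it can be. Minimax bounds for regression with missing covariates, such as [4]–[6], take the positions as known. The two situations are compared by Diakonikolas *et al.* [7] for Gaussian regressors and an adversary that erases or replaces entries. There the error does not vanish with more data, and over essentially the whole parameter range its optimal value is the same in both situations, up to constants. For the random model of [1], we shall find that the positions can be worth an exponential factor.

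The closest earlier phenomenon occurs in the estimation of a mean from samples with unknown variances [8]–[10]. When a fraction $\varepsilon$ of the samples is accurate, and $\varepsilon$ is not too small, the optimal squared error of [9], [10] exceeds the known-variance error by about $\varepsilon^{-1/3}$. Taking $\varepsilon=(1-p)^M$ suggests the extreme case of our result. In regression, however, the recorded entries carry partial evidence about which rows are accurate. Moreover, the unknown vector itself determines up to $2^M$ residual variances. The first feature leads to a new exponent and a threshold, and the second requires an analysis across scales.

In this work, we obtain upper and lower bounds with matching exponents for every replacement law. We reduce the Fisher information to a random-walk functional that is familiar from branching processes in random environments [11]. We also borrow the device of smoothing the data with added noise from location estimation [12].

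**Notation.** Regressors are row vectors and parameters are column vectors. Logarithms are natural, $y^+=\max\{y,0\}$, and $\mathrm i=\sqrt{-1}$. We write $\hat f$ for the characteristic function of $f$, and $\preceq$ for the positive semidefinite order. The positive constants $c$ and $C$ may change from line to line. They depend only on $p$ and on the laws $f$ and $g$ introduced below.

## II. Problem Statement

An agent observes independent copies of $(x,d)$, where
$$
d=uw+v,\qquad x=u(I_M-F)+\xi F. \tag{1}
$$
The vector $w\in\mathbb R^M$ is unknown, and $F$ is a diagonal matrix of zeros and ones. The set of missing positions is $S=\{j:F(j,j)=1\}$. We study one agent first and return to networks in Sec. V-C.

**Assumption 1.** The noise $v$ and the entries of $u$, $\xi$, and $F$ are mutually independent. We have $v\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Each position is missing with probability $p\in(0,1)$, and $q=1-p$. Each $u_j$ has density $f$, and each $\xi_j$ has an arbitrary probability law $g$. The quantities $p,\sigma,f,g$ are known.

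**Assumption 2.** The density $f$ is positive and absolutely continuous, with zero mean and unit variance. It satisfies $\int(1+y^2)f'^2/f\,dy<\infty$, and $\int e^{\epsilon|y|}f\,dy<\infty$ for some $\epsilon>0$.

Gaussian, logistic, and Laplace densities qualify. Since $f'$ is integrable, $f$ is bounded and $|\hat f(\theta)|\le C/|\theta|$.

Let $J_{\rm kn}$ and $J_{\rm un}$ be the Fisher information matrices for $w$ in $(S,x,d)$ and in $(x,d)$, respectively. The complete data form a Gaussian location model whose score in a direction $h$ is $(uh)v/\sigma^2$. Any statistic inherits differentiability in quadratic mean, and its score is the conditional expectation of the original score [13]. Hence, with $\Sigma=\mathbb E[(uh)v/\sigma^2\mid S,x,d]$,
$$
h^TJ_{\rm kn}h=\mathbb E\,\Sigma^2,\qquad h^TJ_{\rm un}h=\mathbb E\big(\mathbb E[\Sigma\mid x,d]\big)^2. \tag{2}
$$
It follows that $J_{\rm un}\preceq J_{\rm kn}$. For the same reason, adding independent noise to $d$ cannot increase either matrix.

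The Cramér–Rao bound on the mean-square deviation (MSD) from $n$ samples is $\mathrm{Tr}(J^{-1})/n$. For $\Gamma\ge1$, we define the *price of unknown positions* as
$$
\Pi(M,\Gamma)=\sup\left\{\frac{\mathrm{Tr}(J_{\rm un}^{-1})}{\mathrm{Tr}(J_{\rm kn}^{-1})}\;:\;w\in\mathbb R^M,\ \sigma>0,\ 1+\frac{\|w\|^2}{\sigma^2}\le\Gamma\right\}. \tag{3}
$$

## III. The Exponent of the Price

A recorded entry has law $\bar f=qf+pg$. Given its value $y$, the probability that it is genuine is
$$
a(y)=q\,\frac{df}{d\bar f}(y)\in[0,1].
$$
Thus $a\,d\bar f=q\,df$. Moreover, $a>0$ Lebesgue-almost everywhere, and $\mathbb E_f[1/a]\le1/q$.

Put $\ell=\log(1/q)$ and $\beta(s)=\mathbb E_f\,a^s$. The Rényi divergence of order $1+s$ is
$$
D_{1+s}(f\|\bar f)=\ell+s^{-1}\log\beta(s).
$$
It is nonnegative and nondecreasing in $s$. As $s\downarrow0$, it tends to the Kullback–Leibler divergence $D(f\|\bar f)=\ell-\mathbb E_f\log(1/a)$. We define
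$$
\boxed{\ \lambda=\max_{0\le s\le1}\ \frac{s}{2+s}\Big[\ell-2D_{1+s}(f\|\bar f)\Big]\ }\qquad\text{and}\qquad\kappa=\ell+\lambda. \tag{4}
$$
The choice $s=0$ shows that $\lambda\ge0$. Multiplying the difference between $\lambda$ and the objective in (4) by $(2+s)/2$ gives $\log\beta(s)+s\kappa/2+\lambda$. Therefore
$$
\min_{0\le s\le1}\ \beta(s)\,e^{s\kappa/2}=e^{-\lambda}. \tag{5}
$$

**Theorem 1.** Let $K=\min\{M,\kappa^{-1}\log\Gamma\}$. Under Assumptions 1 and 2, for all $M\ge1$ and $\Gamma\ge1$,
$$
(K+2)^{-C}e^{\lambda K}\ \le\ \Pi(M,\Gamma)\ \le\ (K+2)^{C}e^{\lambda K}. \tag{6}
$$
More strongly, $J_{\rm kn}\preceq(K+2)^Ce^{\lambda K}J_{\rm un}$ for every pair $(w,\sigma)$ allowed in (3), and $J_{\rm kn}\succeq(K+2)^{-C}e^{\lambda K}J_{\rm un}$ for some such pair.

The proof is given in Sec. IV. Without an SNR constraint, the price is $e^{\lambda M}$ up to a polynomial in $M$. Without a constraint on $M$, it is $\Gamma^{\lambda/(\ell+\lambda)}$ up to a polynomial in $\log\Gamma$. In particular, at a fixed SNR the price is bounded uniformly in $M$.

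**Corollary 1.**

(a) We have $\lambda>0$ if and only if $D(f\|\bar f)<\ell/2$.

(b) We have $\lambda\le\ell/3$, with equality if and only if $g=f$. Consequently,
$$
\Pi(M,\Gamma)\le(K+2)^C\min\{q^{-M/3},\Gamma^{1/4}\},
$$
and this bound is tight up to a factor $(K+2)^C$ when $g=f$.

*Proof.* Part (a) follows from the monotonicity of $D_{1+s}$ and its limit at $s=0$. For (b), note that $s/(2+s)\le1/3$ and $D_{1+s}\ge0$. Equality requires $s=1$ and $\bar f=f$. Finally, $\lambda\le\ell/3$ gives $\lambda/\kappa\le1/4$. ∎

**Remark 1.** The threshold has a simple heuristic explanation, which the proof does not use. Suppose that $m$ coefficients are of order one. Complete rows have probability $e^{-\ell m}$, so they dominate $J_{\rm kn}$ once $\sigma<e^{-\ell m/2}$. From the regressor alone, a typical complete row appears complete with probability $e^{-(\ell-D)m}$, where $D=D(f\|\bar f)$. Its small residual multiplies these odds by $1/\sigma$. When $D>\ell/2$, complete rows are therefore recognizable whenever they matter.

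## IV. Performance Analysis

We relabel the entries so that $|w_1|\ge\cdots\ge|w_M|$, and we introduce
$$
\tau_S^2=\sigma^2+\sum_{j\in S}w_j^2,\qquad \tau_n^2=\sigma^2+\sum_{j>n}w_j^2,\qquad \Lambda=\mathbb E\,\tau_S^{-2}.
$$
Here $0\le n\le M$. The ordering is not needed in Lemma 1 or Proposition 2. Throughout, $h$ is a unit vector and $a_j=a(x_j)$. Given $x$, the positions are missing independently, with probabilities $1-a_j$. The true values at the missing positions are independent draws from $f$.

### A. Known Positions

**Lemma 1.** For every $S$,
$$
\|h_{S^c}\|^2\tau_S^{-2}\le\mathbb E[\Sigma^2\mid S]\le C\tau_S^{-2}.
$$
In particular, $J_{\rm kn}\preceq C\Lambda I_M$.

*Proof.* Fix $S$. Form the vectors $y=(u_S,v/\sigma)$, $b=(w_S,\sigma)$, and $h'=(h_S,0)$. Then $\|b\|=\tau_S$, and the observed residual is $\eta=b\cdot y$. We have
$$
\Sigma=(u_{S^c}h_{S^c})\Sigma_1+\Sigma_2,\qquad \Sigma_1=\frac{\mathbb E[v\mid\eta]}{\sigma^2},\qquad \Sigma_2=\frac{\mathbb E[(h'\cdot y)v\mid\eta]}{\sigma^2}.
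$$
By independence, $\mathbb E\Sigma^2=\|h_{S^c}\|^2\mathbb E\Sigma_1^2+\mathbb E\Sigma_2^2$. Since $\mathbb E[\Sigma_1\eta]=1$, the Cauchy–Schwarz inequality gives the lower bound.

For the upper bound, let $\gamma_j$ be the negative logarithmic derivative of the density of $y_j$, evaluated at $y_j$. For smooth compactly supported $\chi$, integration by parts gives
$$
\mathbb E[\Sigma_1\chi(\eta)]=\mathbb E\chi'(\eta)=\tau_S^{-2}\,\mathbb E[(b\cdot\gamma)\chi(\eta)],
$$
$$
\mathbb E[\Sigma_2\chi(\eta)]=\mathbb E[(h'\cdot y)\chi'(\eta)]=\tau_S^{-2}\,\mathbb E\big[\{(h'\cdot y)(b\cdot\gamma)-h'\cdot b\}\chi(\eta)\big].
$$
Thus $\tau_S^2\Sigma_1$ and $\tau_S^2\Sigma_2$ are the conditional expectations, given $\eta$, of $b\cdot\gamma$ and of the expression in braces.

The pairs $(y_j,\gamma_j)$ are independent and centered, and $\mathbb E(1+y_j^2)\gamma_j^2\le C$. When we expand the squares, every term in which some index occurs only once has zero mean. Hence $\mathbb E(b\cdot\gamma)^2$ and $\mathbb E(h'\cdot y)^2(b\cdot\gamma)^2$ are both at most $C\tau_S^2$. The upper bound follows from Jensen's inequality. ∎

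**Lemma 2.** We have $\Lambda\le C\sum_{n=0}^Mq^n\tau_n^{-2}$.

*Proof.* Condition on $\min S=n+1$, which has probability $pq^n$. Let $N_k=|S\cap\{n+1,\dots,n+k\}|$ and $\Theta=\max_k k/N_k\ge1$. The sequence $w_j^2$ is nonincreasing, so summation by parts gives
$$
\sum_{j\in S}w_j^2\ge\Theta^{-1}\sum_{j>n}w_j^2.
$$
Hence $\tau_S^{-2}\le\Theta\tau_n^{-2}$. The count $N_k$ stochastically dominates a binomial variable with parameters $(k,p)$. By Hoeffding's inequality,
$$
\mathbb E\Theta\le 2/p+\sum_{k\ge1}k\,\mathbb P(N_k<pk/2)\le 2/p+\sum_{k\ge1}ke^{-p^2k/2}\le C.
$$
The event $S=\emptyset$ contributes $q^M\tau_M^{-2}$. ∎

### B. Two Auxiliary Bounds

The first bound measures the evidence that a block of entries is genuine.

**Lemma 3.** Let $x_1,\dots,x_r$ be independent with density $f$. Put $Y_j=\log(1/a_j)-\kappa/2$ and $Z_k=Y_1+\cdots+Y_k$, with $Z_0=0$. Let $\mathcal E$ be the event that $a_j\ge q(r+2)^{-3}$ for all $j\le r$. Then
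$$
\mathbb E\left[\frac{1_{\mathcal E}}{\sum_{k=0}^re^{Z_k}}\right]\ge c\,(r+1)^{-5/2}e^{-\lambda r}.
$$

*Proof.* Markov's inequality gives $\mathbb P(a_j<q(r+2)^{-3})\le(r+2)^{-3}$. Thus $\mathcal E$ has positive probability for every $r$, and it suffices to treat large $r$.

We use the cyclic-shift argument of [14]. If the sequence $Y_j$ is restarted just after an index that maximizes $Z_k-kZ_r/r$, then all its partial sums are at most $Z_r^+$. Cyclic shifts preserve $\mathcal E$, $Z_r$, and the joint law. The expectation in the lemma is therefore at least
$$
\frac{\mathbb E[1_{\mathcal E}e^{-Z_r^+}]}{r(r+1)}.
$$

Let $s$ attain the minimum in (5), noting that $\mathbb Ee^{-sY_1}=\beta(s)e^{s\kappa/2}$. Let $\widetilde{\mathbb E}$ refer to independent entries with density $a^sf/\beta(s)$. Then
$$
\mathbb E[1_{\mathcal E}e^{-Z_r^+}]=e^{-\lambda r}\,\widetilde{\mathbb E}[1_{\mathcal E}e^{sZ_r-Z_r^+}].
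$$
By optimality of $s$, the mean $\widetilde{\mathbb E}Y_1$ is nonpositive if $s=0$, zero if $0<s<1$, and nonnegative if $s=1$. Put $W=Z_r-r\widetilde{\mathbb E}Y_1$. Consider the event $\{-B\le W\le0\}$ if $s<1$, and the event $\{0\le W\le B\}$ if $s=1$. On this event, $sZ_r-Z_r^+\ge-B$.

The variable $Y_1$ has all moments, since it is bounded below and $\mathbb E_f[1/a]<\infty$. For a large constant $B$, the Berry–Esseen theorem shows that the chosen event has tilted probability at least $c/\sqrt r$. If $Y_1$ is constant, the probability is one. The tilted probability of $\mathcal E^c$ is at most $C/r^2$, which completes the proof. ∎

The second bound will prevent cancellation in the score. The characteristic function of $u_j$ given $x_j=y$ is
$$
\phi_\theta(y)=a(y)e^{\mathrm i\theta y}+(1-a(y))\hat f(\theta).
$$
We write $\phi'_\theta$ for its derivative in $\theta$, and we take norms in $L^2(\bar f)$.

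**Lemma 4.** For all real $\theta$,
$$
1\ge\|\phi_\theta\|\ge\max\{|\hat f(\theta)|,q/2\},\qquad \min_{z\in\mathbb C}\|\phi'_\theta-z\phi_\theta\|\ge c.
$$

*Proof.* We have $|\phi_\theta|\le1$ and $\int\phi_\theta\,d\bar f=\hat f(\theta)$. Also, $\|\phi_\theta\|\ge\|a\|-|\hat f(\theta)|\ge q-|\hat f(\theta)|$. These facts give the first claim.

The function $ya(y)$ belongs to $L^2(\bar f)$, so the minimum in the second claim is continuous in $\theta$. As $|\theta|\to\infty$, both $\hat f$ and $\hat f'$ vanish. After multiplication by $e^{-\mathrm i\theta y}$, the pair $(\phi'_\theta,\phi_\theta)$ then converges to the linearly independent pair $(\mathrm iya,a)$. It remains to show that the minimum is never zero.

Suppose that $\phi'_\theta=z\phi_\theta$, and put $\zeta=z\hat f(\theta)-\hat f'(\theta)$. Then, almost everywhere,
$$
a(y)e^{\mathrm i\theta y}(\mathrm iy-z)=(1-a(y))\zeta.
$$
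Since $a>0$ almost everywhere, $\zeta\neq0$. By continuity, $e^{\mathrm i\theta y}(\mathrm iy-z)/\zeta$ is real and nonnegative for every real $y$. Letting $y\to\infty$ forces $\theta=0$. But a polynomial of degree one cannot be nonnegative on the whole line. ∎

### C. Information That Survives

**Proposition 1.** Let $m$ maximize $e^{-\kappa n}\tau_n^{-2}$ over $0\le n\le M$, and let $Q$ be the maximum. Then
$$
J_{\rm un}\succeq(m+2)^{-C}Q\,I_M.
$$

*Proof.* Write $\tau=\tau_m$.

*Step 1: Splitting the entries.* For $1\le k\le m$, maximality gives
$$
k\,w_{m-k+1}^2\ge\tau_{m-k}^2-\tau^2\ge\tau^2(e^{\kappa k}-1).
$$
Therefore
$$
|w_j|\ge c\,(m+2)^{-1/2}\,\tau\,e^{\kappa(m-j)/2},\qquad j\le m. \tag{7}
$$
We shall use frequencies $t\in[1/(2\tau),1/\tau]$. Let $L=\lceil C_0\log(m+2)\rceil$ and $m_0=(m-L)^+$. By (7) and the decay of $\hat f$, a large constant $C_0$ ensures that
$$
|\hat f(tw_j)|\le q(m+2)^{-4},\qquad j\le m_0. \tag{8}
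$$
Remove from $\{1,\dots,m_0\}$ one index at which $|h_j|$ is largest. Call the remaining set $G=\{j_1<\cdots<j_r\}$, with $G=\emptyset$ if $m_0=0$. Let $H$ be its complement in $\{1,\dots,M\}$. Then $\|h_H\|^2\ge1/(m+1)$, and $H$ contains at most $L+1$ of the first $m$ indices.

*Step 2: Smoothing.* Add independent $\mathcal N(0,\tau^2)$ noise to $d$, with $\tau$ held fixed when we differentiate in $w$. Let $P_x$ be the density of the resulting response given $x$. Its characteristic function is
$$
\hat P_x(t)=e^{-(\sigma^2+\tau^2)t^2/2}\prod_{j=1}^M\phi_j,\qquad \phi_j=\phi_{tw_j}(x_j).
$$
The law of $x$ does not depend on $w$. Writing $\partial_h$ for the directional derivative in $w$ and using Plancherel's identity, we get
$$
h^TJ_{\rm un}h\ge\mathbb E\int\frac{(\partial_hP_x)^2}{P_x}\ge\mathbb E\left[\frac{\int|\partial_h\hat P_x(t)|^2dt}{2\pi\sup P_x}\right]. \tag{9}
$$

*Step 3: The denominator.* Put $A=\prod_{j\in G}a_j$. Define $Z_k$ and $\mathcal E$ as in Lemma 3 from the entries $x_{j_r},\dots,x_{j_1}$, in this order. We work on $\mathcal E$, which depends only on $x_G$.

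Given $x$, the first missing index in $G$ equals $j_{n+1}$ with probability at most $a_{j_1}\cdots a_{j_n}$. In that case the response has density at most $\sup f/|w_{j_{n+1}}|$. If no index in $G$ is missing, the density is at most $1/\tau$. Since $m-j_{n+1}\ge r-n-1$, inequality (7) gives
$$
\sup P_x\le\frac{C\sqrt{m+2}}{\tau}\sum_{n=0}^ra_{j_1}\cdots a_{j_n}e^{-\kappa(r-n)/2}=\frac{C\sqrt{m+2}}{\tau}\,A\sum_{k=0}^re^{Z_k}. \tag{10}
$$
This bound also depends only on $x_G$.

*Step 4: The numerator.* Fix $t$ and $x_G$. For $j\in H$, let $\psi_j$ be the component of $\phi'_{tw_j}$ orthogonal to $\phi_{tw_j}$. As a function of $x_H$, the derivative $\partial_h\prod_j\phi_j$ equals a scalar multiple of $\prod_{l\in H}\phi_l$ plus
$$
t\,\Big(\prod_{l\in G}\phi_l\Big)\sum_{j\in H}h_j\,\psi_j\prod_{l\in H\setminus\{j\}}\phi_l.
$$
The entries of $x_H$ are independent, so all these terms are mutually orthogonal. Since $(\sigma^2+\tau^2)t^2\le2$, Lemma 4 yields
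$$
\mathbb E\big[|\partial_h\hat P_x(t)|^2\mid x_G\big]\ge c\,t^2\,\|h_H\|^2\prod_{l\in G}|\phi_l|^2\prod_{l\in H}\|\phi_l\|^2. \tag{11}
$$
We bound the factors in three groups.

- For $l\in G$, the event $\mathcal E$ and (8) give $|\phi_l|\ge a_l(1-\frac1{m+2})$. These factors contribute at least $A^2e^{-2}$.
- The indices $l\in H$ with $l\le m$ contribute at least $(q/2)^{2L+2}\ge(m+2)^{-C}$.
- For $l>m$, we have $\sum_{l>m}t^2w_l^2\le1$. Also, $|\hat f(\theta)|\ge1-\theta^2/2\ge e^{-\theta^2}$ for $|\theta|\le1$. These factors contribute at least $e^{-2}$.

Integrating (11) over $t\in[1/(2\tau),1/\tau]$ therefore gives at least $(m+2)^{-C}\tau^{-3}A^2$.

*Step 5: Averaging.* We combine this bound with (9) and (10), and use $a\,d\bar f=q\,df$ in each coordinate of $G$:
$$
h^TJ_{\rm un}h\ge\frac{(m+2)^{-C}}{\tau^2}\,\mathbb E_{\bar f}\left[\frac{1_{\mathcal E}A}{\sum_ke^{Z_k}}\right]=\frac{(m+2)^{-C}q^r}{\tau^2}\,\mathbb E_f\left[\frac{1_{\mathcal E}}{\sum_ke^{Z_k}}\right].
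$$
Lemma 3 completes the proof, because $q^re^{-\lambda r}=e^{-\kappa r}\ge e^{-\kappa m}$. ∎

### D. Information That Is Lost

Let $\rho=\sqrt q$. For $1\le m\le M$, let $\mathcal W_m$ be the set of vectors with $\rho^j\le w_j\le2\rho^j$ for $j\le m$ and $w_j=0$ for $j>m$.

**Proposition 2.** Suppose that $\lambda>0$, $w\in\mathcal W_m$, and $\sigma^2=e^{-\kappa m}$. Then
$$
J_{\rm kn}\succeq qe^{\lambda m}I_M,\qquad J_{\rm un}\preceq Cm^4I_M.
$$

*Proof.* Let $\mathcal C$ be the event that none of the first $m$ entries is missing. On $\mathcal C$ we have $\tau_S=\sigma$. Lemma 1 gives $h^TJ_{\rm kn}h\ge q^{m+1}/\sigma^2=qe^{\lambda m}$, which is the first claim.

*Step 1: Reduction to a posterior probability.* Let $\omega=\mathbb P(\mathcal C\mid x,d)$. It depends only on $x_1,\dots,x_m$ and $d$. By (2) and the conditional Cauchy–Schwarz inequality,
$$
h^TJ_{\rm un}h\le2\,\mathbb E[\omega\Sigma^21_{\mathcal C}]+2\,\mathbb E[\Sigma^21_{\mathcal C^c}].
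$$
Splitting according to the first missing index and using Lemma 1, we get
$$
\mathbb E[\Sigma^21_{\mathcal C^c}]\le C\sum_{n=1}^mq^{n-1}\rho^{-2n}\le Cm.
$$

On $\mathcal C$, the score is $\Sigma=(v/\sigma^2)\sum_{j\notin S}h_jx_j$. Let $\mathbb E_0$ denote expectation given $\mathcal C$. Under it, $x_1,\dots,x_m$ are independent with density $f$, and $d=xw+v$. Put $R=1+v^2/\sigma^2+\sum_{j\le m}|x_j|$. Averaging over the entries $j>m$ gives
$$
\mathbb E[\omega\Sigma^21_{\mathcal C}]\le q^m\sigma^{-2}\,\mathbb E_0[R^3\omega]=e^{\lambda m}\,\mathbb E_0[R^3\omega].
$$
For small $\epsilon>0$ we have $\mathbb E_0e^{\epsilon R}\le C^m$. A large constant $B$ therefore gives $\mathbb E_0[R^3;R>Bm]\le Ce^{-\lambda m}$. It remains to prove that
$$
\mathbb E_0[\omega;R\le Bm]\le Cm\,e^{-\lambda m}. \tag{12}
$$

*Step 2: Competing explanations.* Assume that $R\le Bm$. Since $\sigma=\rho^me^{-\lambda m/2}$ and $\lambda>0$, we have $|v|\le C\rho^m$. For a constant $L$ chosen in Step 3, call an index $n\le m$ *good* if
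$$
a_n\le\sqrt\rho\qquad\text{and}\qquad T_n:=\sum_{j=n}^m\rho^{j-n}|x_j|\le L.
$$
Call it *bad* otherwise.

Let $n$ be good, and consider any pattern $S$ with $\min S=n$. Given $x$ and this pattern, the density of the response at the point $xw+v$ is
$$
\frac1{w_n}\,\mathbb E_\zeta\, f\left(\frac{v+\sum_{j\in S}w_jx_j-\zeta}{w_n}\right).
$$
Here $\zeta$ collects the measurement noise and the contributions of the other missing entries, so $\mathbb E\zeta^2\le C\rho^{2n}$. The remaining terms in the numerator are at most $C\rho^n$ in magnitude. Since $f$ is bounded below on compact sets, Chebyshev's inequality shows that this density is at least $c\rho^{-n}$.

These patterns have total conditional probability at least $(1-\sqrt\rho)a_1\cdots a_{n-1}$. The event $\mathcal C$ has conditional probability $A=a_1\cdots a_m$, and under it the response has density at most $1/\sigma$. Bayes' rule gives
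$$
\omega\le C\,\frac{\rho^n}{\sigma}\,\frac{A}{a_1\cdots a_{n-1}}. \tag{13}
$$
We apply (13) with the first good index. If there is none, (13) holds with $n=m+1$, because $\omega\le1$ and $\sigma\le\rho^m$.

*Step 3: Averaging.* Let $s$ attain the minimum in (5). It is positive because $\lambda>0$. Let $\widetilde{\mathbb E}$ be the tilted expectation from Lemma 3. Using $\omega\le\omega^s$ and $\sigma^{-s}\beta(s)^m=e^{-\lambda m}$, we obtain
$$
\mathbb E_0[\omega;R\le Bm]\le Ce^{-\lambda m}\sum_{n=1}^{m+1}\rho^{sn}\,\widetilde{\mathbb E}\prod_{j<n}\big(a_j^{-s}1\{j\text{ is bad}\}\big). \tag{14}
$$
Choose $\epsilon>0$ so that
$$
C_1=\beta(s)^{-1}\,\mathbb E_fe^{\epsilon|u_1|/(1-\rho)}<\infty.
$$
Each factor of the product in (14) is at most $\rho^{-s/2}+a_j^{-s}e^{\epsilon(T_j-L)}$. We expand the product over the subsets $V\subseteq\{1,\dots,n-1\}$ on which the second term is chosen. For each $V$,
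$$
\sum_{j\in V}T_j=\sum_lc_l|x_l|,\qquad 0\le(1-\rho)c_l\le1,\qquad \sum_l(1-\rho)c_l\le|V|.
$$
The expectation now factors over $l$. For $l\in V$, we have $\widetilde{\mathbb E}[a_l^{-s}e^{\epsilon c_l|x_l|}]\le C_1$. For $l\notin V$, Jensen's inequality gives $\widetilde{\mathbb E}e^{\epsilon c_l|x_l|}\le C_1^{(1-\rho)c_l}$. Hence
$$
\widetilde{\mathbb E}\prod_{j\in V}a_j^{-s}e^{\epsilon(T_j-L)}\le(C_1^2e^{-\epsilon L})^{|V|}.
$$
Summing over $V$ bounds the $n$th expectation in (14) by $(\rho^{-s/2}+C_1^2e^{-\epsilon L})^{n-1}$. For a large constant $L$, this is at most $\rho^{-s(n-1)}$. Every term of the sum in (14) is then at most one, and (12) follows. ∎

### E. Proof of Theorem 1

For the upper bound, take $m$ and $Q$ from Proposition 1. Maximality gives $e^{\kappa m}\le\tau_0^2/\tau_m^2\le\Gamma$, so $m\le K$. For $n\le K$, the definition of $Q$ gives
$$
q^n\tau_n^{-2}\le e^{\lambda n}Q\le e^{\lambda K}Q.
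$$
Indices $n>K$ occur only when $\Gamma=e^{\kappa K}$. For these,
$$
q^n\tau_n^{-2}\le q^n\Gamma\tau_0^{-2}\le q^{n-K}e^{\lambda K}Q.
$$
Lemmas 1 and 2 now give $J_{\rm kn}\preceq C(K+1)e^{\lambda K}Q\,I_M$. Proposition 1 turns this into $J_{\rm kn}\preceq(K+2)^Ce^{\lambda K}J_{\rm un}$.

For the lower bound, let $m=\lfloor K-\kappa^{-1}\log(4/p)\rfloor$. If $\lambda=0$ or $m<1$, the claim follows from $J_{\rm kn}\succeq J_{\rm un}$. Otherwise, take $w\in\mathcal W_m$ and $\sigma^2=e^{-\kappa m}$. Since $\|w\|^2\le4q/p$,
$$
1+\|w\|^2/\sigma^2\le(4/p)e^{\kappa m}\le\Gamma.
$$
Proposition 2 gives $J_{\rm kn}\succeq cm^{-4}e^{\lambda m}J_{\rm un}$, and $K-m$ is bounded by a constant. Inverting the two matrix inequalities and taking traces yields (6). ∎

## V. Design Examples

### A. Choice of the Imputation Noise

If $g$ is singular with respect to $f$, as in mean imputation, then $x$ reveals $S$ and the price is exactly one. At the other extreme, drawing replacements from $f$ gives the largest possible exponent, $\ell/3$.

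The exponential regime is wide. Let $\delta$ be the total variation distance between $f$ and $g$. Splitting off their common part and using the joint convexity of the divergence gives the known bound $D(f\|\bar f)\le\delta\ell$ [15]. Thus $\lambda>0$ for every $p$ whenever $\delta<1/2$. The first simulation in [1] uses Gaussian regressors and Gaussian replacements. For zero-mean Gaussian laws, $\delta<0.49$ whenever the ratio of the variances lies between $1/9$ and $9$.

### B. Partial Disclosure

Suppose that the imputer discloses each missing position independently with probability $\alpha$.

**Corollary 2.** If $\alpha\ge1/(1+\sqrt q)$, the exponent is zero for every $g$. For $g=f$, the exponent is
$$
\frac13\left[\log\frac{(1-p\alpha)^2}{q}\right]^+,
$$
which is positive for every smaller $\alpha$.

*Proof.* The density $f$ has no atoms, so a disclosed entry may equivalently be recorded as zero. This replaces $g$ by $(1-\alpha)g+\alpha\delta_0$, where $\delta_0$ is the point mass at zero. We then have $\mathbb E_f[1/a]\le(1-p\alpha)/q$.

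If $\alpha\ge1/(1+\sqrt q)$, this is at most $q^{-1/2}$. Jensen's inequality gives $D(f\|\bar f)\ge\ell/2$, and Corollary 1(a) applies. If $g=f$, then $a=q/(1-p\alpha)$ almost everywhere, and the formula follows from (4). ∎

For the value $p=0.3$ used in [1], the critical fraction is approximately $0.544$.

### C. Cooperation Among Agents

Consider $N$ agents with independent data and common $w,f,p,\sigma$. Agent $k$ uses the replacement law $g_k$, whose exponent is $\lambda_k$. Define the network price by (3), with each information matrix summed over the agents.

**Corollary 3.** The network price satisfies (6) with $\lambda=\min_k\lambda_k$ and $\kappa=\ell+\lambda$. The constant may depend on $N$ and on all the laws $g_k$.

*Proof.* The matrix $J_{\rm kn}$ does not depend on $g_k$. Keeping only the data of a minimizing agent gives the upper bound, with an extra factor $N$.

The lower bound is immediate if $\lambda=0$. Otherwise, use $w\in\mathcal W_m$ and $\sigma^2=e^{-(\ell+\lambda)m}$ as in Sec. IV-E. Proposition 2 bounds the information of agent $k$ by $Cm^4I_M$ at the noise variance $e^{-(\ell+\lambda_k)m}\le\sigma^2$. Increasing the noise to $\sigma^2$ preserves this bound, while $J_{\rm kn}\succeq qe^{\lambda m}I_M$. ∎

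Thus one agent with $D(f\|qf+pg_k)\ge\ell/2$ removes the exponential loss from the network bound.

### D. Finite Data Records

The gap is also present at finite sample sizes, and it applies to biased estimators.

**Corollary 4.** Let $f$ be Gaussian, $\lambda>0$, and $\sigma^2=e^{-\kappa M}$. Without the positions, every estimator based on $n\ge1$ samples has MSD at least $c/(M^4n)$ for some $w\in\mathcal W_M$. With the positions, there is an estimator whose MSD is at most $CMe^{-\lambda M}/n$ throughout $\mathcal W_M$, for all $n\ge CMq^{-M}$.

*Proof.* Fix $w_2,\dots,w_M$, and give $w_1$ a cosine-squared prior on $[\rho,2\rho]$. This prior has Fisher information $I_0=4\pi^2/\rho^2$. The van Trees inequality [16] bounds the Bayes risk for $w_1$ below by $1/(n\sup_wJ_{\rm un}(1,1)+I_0)$. Proposition 2 gives the first claim.

With the positions known, let $n'$ be the number of complete rows. If $n'\ge nq^M/2$, apply least squares to these rows. The conditional MSD is
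$$
\frac{\sigma^2M}{n'-M-1}\le\frac{4Me^{-\lambda M}}{n}.
$$
Otherwise, return any point of $\mathcal W_M$, whose squared diameter is at most $q/p$. By the Chernoff bound, this case has probability at most $e^{-nq^M/8}$. This is at most $e^{-\lambda M}/n$ when $nq^M\ge CM$ with $C$ large. ∎

## VI. Conclusions

We have determined, up to polynomial factors in $\min\{M,\log\mathrm{SNR}\}$, the largest loss caused by not knowing which regressor entries were replaced. The loss is governed by the exponent (4), which vanishes beyond an explicit divergence threshold. To leading order, the loss in decibels is at most one quarter of the SNR. The analysis assumes independent, identically distributed regressor entries with a known smooth density. It does not cover correlated or discrete regressors, and it leaves open whether the price stays bounded when $D(f\|\bar f)>\ell/2$.
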